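# Exact Decoupling of Global Features without the Frobenius Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any finite set of smooth features with linearly independent gradients can be exactly decoupled, with no integrability assumption. It suffices to compose the features with a suitable $C^{1,\alpha}$ diffeomorphism, which is arbitrarily close to the identity, fixes their reference manifold and commutes with their orthogonal symmetries. Every $\alpha<1/6$ is allowed, whatever the number of features, the dimension and the topology of the domain. For $\alpha<1/9$ we can also turn any regular normalization into an invariant mapping. Some loss of smoothness is unavoidable: for $\alpha>1/2$, decoupled features with an invariant normalization exist near a reference manifold if and only if it has a parallel normal frame. For marginal moments we obtain exact decoupling at every order, whereas previous results stopped at the fourth.

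## 1 Introduction

Signals are commonly described through a few global features, such as marginal moments or the energies at the output of a filter bank. Part of the dependence among these numbers has nothing to do with the data. For instance, if we move a signal along the gradient of its skewness, its kurtosis generally changes too, because the two gradients are not orthogonal. To *decouple* a set of features is to replace it by a related set whose gradients are orthogonal everywhere.

Martínez-Enríquez, González and Portilla [1], building on [2], developed a theory of decoupling by normalization. Their central result ties the existence of an invariant normalization to the Frobenius condition on the gradients [1, Props. 2.2–2.4]. Mutual decoupling follows if that condition holds for both the original and the transformed features [1, Prop. 3.1]. These hypotheses are restrictive. For marginal moments the method ends with a fourth feature, the orthokurtosis. For a filter bank it guarantees exact decoupling on the whole domain only for pairs involving the first feature. We know of no later work that removes these restrictions.

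Here we remove the Frobenius hypothesis by allowing an arbitrarily small deformation of the domain. We obtain mutual decoupling and an invariant normalization, with the original reference manifold and joint range. The new features are continuously differentiable, as the definitions in [1] allow, but in general not smooth. We also determine exactly which reference manifolds admit smooth solutions in a neighborhood.

When there are as many features as variables, decoupled features are orthogonal coordinates. Smooth ones exist locally for every Riemannian metric in dimension three [3], but not in general in higher dimension [4]. Their relation with flat normal bundles is classical and goes back to Dupin (see [5]). Our construction works for any metric, so it also provides orthogonal coordinates where no smooth ones exist.

The method is convex integration, due to Nash, Kuiper and Gromov [6]–[8], in the quantitative form of Conti, De Lellis and Székelyhidi [9]. We borrow several devices from that literature: simultaneous oscillations [10], superexponential frequencies [11], correctors for oscillatory errors [12], [13], and position-dependent scales [14]. What is specific to our problem is an identity, Eq. (11), that cancels the interaction of two oscillations sharing a feature. It lets us treat all pairs at once without extra dimensions, which makes the exponents independent of the number of features.

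Section 2 states the results and Section 3 gives the construction. Section 4 applies them to marginal moments, filter banks and curved metrics, and Section 5 concludes. Two technical proofs are placed in the appendices.

## 2 Decoupling by Small Deformations

### 2.1 Preliminary Concepts

Let $\Omega\subset\mathbb R^N$ be open, and let $f=(f_1,\dots,f_M):\Omega\to\mathbb R^M$ be smooth ($C^\infty$). We keep the labels of [1] for the following conditions:

- **C1.** The gradients $\nabla f_i$ are linearly independent at every point.
- **C2.** Their Lie brackets lie in their span (Frobenius condition).

We assume only C1. Fix a vector $v\in f(\Omega)$ of reference values. The *reference manifold* is $\mathcal R=f^{-1}(v)$.

Features are *mutually decoupled* if $\nabla f_i\cdot\nabla f_j=0$ everywhere for $i\ne j$. A *normalization* is a map $y:\Omega\to\mathcal R$ equal to the identity on $\mathcal R$. It is *invariant* if $Dy\,\nabla f_i=0$ for all $i$. In that case, by the chain rule, $g\circ y$ is decoupled from every $f_i$, for any further feature $g$.

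We call a normalization *regular* if it is smooth and $(f,y)$ has injective differential. This involves no orthogonality. For example, the nearest-point projection is always a regular normalization on a neighborhood of $\mathcal R$. Hölder regularity is understood locally throughout.

### 2.2 Motivating example: corrugating two features

In the plane, put $\theta=\lambda(x_1+x_2)$ and
$$u(x)=x+\frac a\lambda\,(1,-1)\sin\theta .$$
For large $\lambda$ this map barely moves points, and yet
$$\partial_1u\cdot\partial_2u=2a^2\cos^2\theta=a^2+a^2\cos2\theta .$$
Thus a fast oscillation changes the mean inner product of the coordinate directions. Reflecting $x_2$ gives the opposite sign. We will use the mean term to cancel the coupling, and remove the oscillating term with a smaller wave.

### 2.3 Decoupling an arbitrary set of features

**Theorem 2.1.** *Assume C1, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous.*

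*(a) Let $0<\alpha<1/6$, and let $G$ be a closed subgroup of $O(N)$ preserving $\Omega$ and each $f_i$. There is a $C^{1,\alpha}$ diffeomorphism $\Phi$ of $\Omega$, commuting with $G$, such that*
$$|\Phi(x)-x|<\varepsilon(x)\ \text{ on }\Omega,\qquad \Phi(x)=x\ \text{ on }\mathcal R,\tag{1}$$
*and the features $\hat f_i=f_i\circ\Phi$ are mutually decoupled on all of $\Omega$.*

*(b) Let $0<\alpha<1/9$, and let $y$ be a regular normalization. There is a $C^{1,\alpha}$ diffeomorphism $\Phi$ of $\Omega$ satisfying (1), such that the $\hat f_i=f_i\circ\Phi$ are mutually decoupled and $\hat y=y\circ\Phi$ is an invariant normalization for them.*

The new features satisfy C1, and they have the same joint range and reference manifold as $f$. In (b) we also recover the properties in [1, Prop. 2.4]. The Jacobian $D\hat y$ has rank $N-M$. On $\mathcal R$ it fixes tangent vectors and annihilates normal ones, so it is the orthogonal projection. Finally, $(\hat f,\hat y)$ determines the signal whenever $(f,y)$ does.

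There is no conflict with the necessity of C2 in [1]. The level sets of $\hat y$ are integral manifolds of the *new* gradients, so integrability has become a conclusion.

The next result shows that (b) is false for large exponents. A *decoupled system along $\mathcal R$* is a pair $(\hat f,\hat y)$, defined on a neighborhood of $\mathcal R$, with the following properties. The $M$ features $\hat f_i$ have nonzero, mutually orthogonal gradients and are constant on $\mathcal R$. The map $\hat y$ is the identity on $\mathcal R$ and satisfies $D\hat y\,\nabla\hat f_i=0$. Recall that a normal field is *parallel* if its derivatives along $\mathcal R$ are tangent to $\mathcal R$.

**Proposition 2.2.** *Let $1/2<\alpha\le1$. The following are equivalent:*

1. *There is a $C^{1,\alpha}$ decoupled system along $\mathcal R$.*
2. *$\mathcal R$ has a parallel orthonormal normal frame.*
3. *There is a smooth decoupled system along $\mathcal R$.*

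The proof is in Appendix B. We will see in Section 4.1 that these conditions fail for the first $M$ moments whenever $4\le M\le N-2$.

## 3 The Corrugation Method

We prove both parts of Theorem 2.1 together. Besides $f$ and $G$, fix the following data:

- Smooth $G$-invariant functions $\psi_1,\dots,\psi_J$, possibly none. Their gradients span a space $E_0(x)$ of constant dimension that meets the span of the $\nabla f_i$ trivially.
- A smooth $G$-invariant Riemannian metric with matrix $S(x)^2$, where $S$ is symmetric and positive definite.

The symbols $\nabla$, $\cdot$ and $|\cdot|$ remain Euclidean. In this section and in Appendix A, "invariant" refers to $G$.

**Proposition 3.1.** *Let $0<\alpha<1/6$ if $J=0$, and $0<\alpha<1/9$ otherwise. There is a $C^{1,\alpha}$ diffeomorphism $\Phi$ of $\Omega$, commuting with $G$ and satisfying (1), with the following property. In the metric $S^2$, the gradient of each $f_i\circ\Phi$ is orthogonal to those of the other $f_j\circ\Phi$ and to those of $\psi_1\circ\Phi,\dots,\psi_J\circ\Phi$.*

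Theorem 2.1(a) is the case $S=I$, $J=0$. For (b), take $S=I$, $G$ trivial, and the components of $y$ as the $\psi$'s. We will construct $u=\Phi^{-1}$.

### 3.1 Measuring the coupling

Put $E_i=\mathbb R\nabla f_i$ and $W=E_0\oplus E_1\oplus\dots\oplus E_M$. We call the summands *blocks*. Write $\xi\otimes\xi'=\xi\xi'^T$, and $\xi\odot\xi'$ for its symmetric part. For a symmetric tensor in $W\otimes W$, the operator $\operatorname{off}$ deletes the components in the spaces $E_i\otimes E_i$, $0\le i\le M$.

For an invertible matrix $A$, let $\xi^A=A^{-T}\xi$, and let $\Pi$ be the orthogonal projection onto $W^A$. Define the *defect*
$$e(x,A)=\operatorname{off}(A^T\Pi A),$$
a smooth function of $(x,A)$.

Take a basis $(w_a)$ of $W$ adapted to the blocks. The coefficient matrix of $A^T\Pi A$ in this basis is the inverse of the Gram matrix $(w_a^A\cdot w_b^A)$. Writing it as $\Delta+e$, with $\Delta$ block diagonal, the Gram matrix is
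$$(\Delta+e)^{-1}=\Delta^{-1}-\Delta^{-1}e\,(\Delta+e)^{-1}.$$
Hence, for $\xi,\xi'$ in different blocks,
$$\xi^A\cdot\xi'^A=\Lambda(x,A)[e,\xi,\xi'],\tag{2}$$
where $\Lambda$ is trilinear and depends smoothly on $(x,A)$.

For a local diffeomorphism $u$, set $A[u]=S(u)Du$ and $e[u]=e(x,A[u])$. The metric gradients of $\phi\circ u^{-1}$ and $\phi'\circ u^{-1}$ at $u(x)$ have inner product $(\nabla\phi)^A\cdot(\nabla\phi')^A$, with $A=A[u]$. By (2), our goal is $e[u]=0$.

If $P\in W^A\otimes W^A$ and $I+P$ is invertible, replacing $A$ by $(I+P)A$ does not change $\Pi$. Therefore
$$e(x,(I+P)A)=e(x,A)+\operatorname{off}\,A^T(P+P^T+P^TP)A.\tag{3}$$

Let $k$ index the pairs $(f_i,h_k)$, where either $h_k=f_j$ with $j>i$ (a *feature pair*), or $h_k$ is one of the $\psi$'s (a *mixed pair*). There are smooth equivariant linear functionals $L_k(x)$, with $\operatorname{supp}L_k\subset\{\nabla h_k\ne0\}$, such that every off-diagonal tensor $e$ satisfies
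$$e=\sum_k e_k\,\nabla f_i\odot\nabla h_k,\qquad e_k=L_ke.\tag{4}$$
Indeed, on the invariant open set where a given subfamily of the $\nabla\psi$'s is a basis of $E_0$, expand in that basis. Then glue these expansions with an invariant partition of unity.

### 3.2 Initialization

Define
$$\rho(x)=\tfrac18\min\{\operatorname{dist}(x,\mathbb R^N\setminus\Omega),(1+|x|)^{-1}\},\qquad r(x)=|f(x)-v|.$$
The function $\rho$ is $\frac18$-Lipschitz, and $\{\rho\ge c\}$ is compact for $c>0$. Fix a positive continuous invariant function $\varepsilon_1\le\rho$ such that $\varepsilon_1(x)\le\varepsilon$ on the ball $B(x,\rho(x))$.

We call a smooth map $u$ *admissible* if it commutes with $G$, equals the identity on $\mathcal R$, satisfies $|u(x)-x|<\rho(x)$, and has invertible differential.

**Proposition 3.2.** *There is a continuous function $K_0$ on $\Omega$ such that, for every continuous $\tau>0$, some admissible $u_0$ satisfies*
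$$|u_0-x|<\varepsilon_1/4,\qquad |A[u_0]^{\pm1}|\le K_0,\qquad |e[u_0]|\le\tau,\qquad e[u_0]=0\ \text{ on }\mathcal R.$$

The essential point is that $K_0$ does not depend on $\tau$. The proof is in Appendix A.

### 3.3 One stage: correcting all pairs at once

Fix a continuous function $K\ge1$. We write $X\lesssim Y$ if $X\le C(x)Y$, where $C$ is locally bounded on $\Omega$ and depends only on the data and on $K$. For a field $T$ we write
$$T=O_\mu(w)\quad\text{if}\quad |T|+\mu^{-1}|DT|\lesssim w.$$
Thus $O_\mu(w)\,O_\mu(w')=O_\mu(ww')$.

Let $\gamma=0$ if $J=0$, and $\gamma=1/3$ otherwise. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

**Proposition 3.3.** *There is a positive continuous function $t_*\le1/4$, depending only on the data and $K$, with the following property. Let $t,\mu$ be smooth positive invariant functions such that*
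$$t\le t_*,\qquad \mu\ge1/\rho,\qquad |\nabla\log t|\le\mu,\qquad|\nabla\log\mu|\le\mu.\tag{5}$$
*Let $u$ be admissible, with $A=A[u]$ and $e=e[u]$ satisfying*
$$|u-x|\le\rho/2,\quad |A^{\pm1}|\le K,\quad |D^2u|\le\mu,\quad |e|+\mu^{-1}|De|\le t^{2+\gamma}.\tag{6}$$
*Put $\lambda=\mu t^{-2}$ and $\eta=\vartheta(\mu r)$. Then there is an admissible $u'$, equal to $u$ on $\{r<2/\lambda\}$, such that*
$$|D^j(u'-u)|\lesssim t\lambda^{j-1}\quad(j=0,1,2),\qquad e[u']=(1-\eta^2)e+O_\lambda(t^3).\tag{7}$$

*Proof.* Write $\delta=t^{2+\gamma}$. By (5), $1/\mu$ has gradient at most one. Hence $t$, $\mu$ and $\lambda$ vary by bounded factors on each ball $B(x,1/(2\mu(x)))$. Also, $A$, $A^{-1}$ and $\eta$ are $O_\mu(1)$.

*Step 1: the waves.* Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{m\in\mathbb Z}\chi(\cdot-m)^2=1$, and put
$$\chi_{m,l}=\chi(\log_2\lambda-m)\,\chi(\log_2t-l).$$
These invariant functions are $O_\mu(1)$, and their squares sum to one. Their supports are compact, since $\lambda\ge1/\rho$.

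A *wave* is an index $\nu=(m,l,k,\pm)$ with $\chi_{m,l}\not\equiv0$. Set $\sigma_\nu=1$ if $k$ is a feature pair, and $\sigma_\nu=2^{l/3}$ if it is mixed. Define
$$\phi_\nu=f_i\pm\sigma_\nu h_k,\qquad \xi_\nu=\nabla\phi_\nu,\qquad \zeta_\nu=\nabla f_i\mp\sigma_\nu\nabla h_k.$$

Choose frequencies $s_\nu\in[2^m,2^{m+1}]$ such that
$$|s_\nu-s_{\nu'}|\ge c_02^m\quad\text{whenever }\nu\ne\nu',\ |m-m'|\le1,\ |l-l'|\le1.\tag{8}$$
Each wave has a bounded number of such neighbors, so a greedy choice works with $c_0=c_0(M,J)>0$. Put $\theta_\nu=s_\nu\phi_\nu$.

Fix a smooth positive invariant function $B\ge\max_k\|L_k\|$, and define the amplitudes
$$a_\nu=\frac{\eta\,\chi_{m,l}}{|\zeta_\nu^A|}\left(\frac{B\delta\mp e_k/2}{\sigma_\nu}\right)^{1/2}.$$
The numerator under the root is $O_\mu(\delta)$ and at least $B\delta/2$. The independence of the blocks gives $|\zeta_\nu^A|\gtrsim1$. Since $\delta/\sigma_\nu\lesssim t^2$ on the support, $a_\nu$ is smooth and $a_\nu=O_\mu(t)$.

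Let
$$P_1=\sum_\nu a_\nu\cos\theta_\nu\ \zeta_\nu^A\otimes\xi_\nu^A=O_\lambda(t).$$
Each $\zeta_\nu\odot\xi_\nu$ is block diagonal, so $P_1$ contributes nothing to the linear term in (3). Its quadratic term is
$$A^TP_1^TP_1A=\sum_{\nu,\nu'}\sum_{\epsilon=\pm1}b_{\nu\nu'}\cos(\theta_\nu+\epsilon\theta_{\nu'})\,\xi_\nu\odot\xi_{\nu'},\tag{9}$$
where
$$b_{\nu\nu'}=\tfrac12a_\nu a_{\nu'}\,\zeta_\nu^A\cdot\zeta_{\nu'}^A=O_\mu(t^2).$$
The terms with $\nu=\nu'$ and $\epsilon=-1$ do not oscillate. By (4), their off-diagonal parts sum to
$$\eta^2\sum_k\big[(B\delta-e_k/2)-(B\delta+e_k/2)\big]\nabla f_i\odot\nabla h_k=-\eta^2e.$$

*Step 2: the interactions.* Let $\omega=(\nu,\nu',\epsilon)$ be any other index in (9) with $b_{\nu\nu'}\not\equiv0$. Put $s=s_\nu$, $s'=\epsilon s_{\nu'}$ and $\theta_\omega=s\phi_\nu+s'\phi_{\nu'}$. We claim that there is a field $w_\omega\in W$, of size $O_\mu(\lambda)$ on the support of $b_{\nu\nu'}$, such that
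$$b_{\nu\nu'}\operatorname{off}\big(ss'\,\xi_\nu\odot\xi_{\nu'}-w_\omega\odot\nabla\theta_\omega\big)=O_\mu(t^3\lambda^2).\tag{10}$$
There are three cases.

(i) *The two pairs share a feature $f_i$.* Write $s\xi_\nu=c\nabla f_i+z$ and $s'\xi_{\nu'}=c'\nabla f_i+z'$. Here $|c|=s_\nu$, $|c'|=s_{\nu'}$, and each of $z,z'$ lies in a single block. We have $|c+c'|\gtrsim\lambda$, by (8) if $\nu\neq\nu'$, and because $c=c'$ otherwise. Take
$$w_\omega=\frac{c'z+cz'}{c+c'}.$$
Expanding the products gives
$$ss'\,\xi_\nu\odot\xi_{\nu'}-w_\omega\odot\nabla\theta_\omega=cc'\,\nabla f_i\otimes\nabla f_i-\frac{c'\,z\otimes z+c\,z'\otimes z'}{c+c'}.\tag{11}$$
This is block diagonal, so the left side of (10) vanishes.

(ii) *Both pairs are mixed, with different features $f_i$ and $f_j$.* Take $w_\omega=s'\nabla f_j$. Since $\sigma_\nu,\sigma_{\nu'}\lesssim t^{1/3}$, the off-diagonal factor in (10) is $O_\mu(t^{1/3}\lambda^2)$. By (2), $\zeta_\nu^A\cdot\zeta_{\nu'}^A=O_\mu(\delta+t^{2/3})$. Thus $b_{\nu\nu'}=O_\mu(t^{8/3})$, and (10) follows.

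(iii) *The pairs have no block in common.* Then $b_{\nu\nu'}=O_\mu(t^2\delta)$ by (2), and $w_\omega=0$ suffices.

Now define
$$V_\nu=\frac{a_\nu}{s_\nu}\zeta_\nu^A,\qquad V_\omega=-\frac{b_{\nu\nu'}}{2ss'}\,w_\omega^A,\qquad P_2=\sum_\omega\cos\theta_\omega\ V_\omega\otimes(\nabla\theta_\omega)^A.$$
We have $P_2=O_\lambda(t^2)$. By (10), its linear contribution to (3) cancels the oscillating terms of (9), up to $O_\lambda(t^3)$. The quadratic terms involving $P_2$ are also $O_\lambda(t^3)$. With $P=P_1+P_2$, and $t_*$ small enough that $|P|\le1/2$, we get
$$e(x,(I+P)A)=(1-\eta^2)e+O_\lambda(t^3).\tag{12}$$

*Step 3: the new map.* Let $\iota$ run over all the indices $\nu$ and $\omega$. The fields $d_\iota=S(u)^{-1}V_\iota$ are smooth, equivariant, compactly supported and $O_\mu(t/\lambda)$. In particular $|Dd_\iota|\lesssim t^3$.

Let $\tilde d_\iota$ be the convolution of $d_\iota$ with a radial mollifier of radius $2^{-m}$, where $m$ comes from the first wave in $\iota$. This radius is comparable to $1/\lambda=t^2/\mu$. For small $t_*$, the convolution therefore takes place in balls where $t,\mu,\lambda$ vary by bounded factors. Hence
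$$|\tilde d_\iota-d_\iota|\lesssim t^3/\lambda,\qquad |D\tilde d_\iota|\lesssim t^3,\qquad |D^2\tilde d_\iota|\lesssim t^3\lambda.$$
Set
$$u'=u+\sum_\iota\tilde d_\iota\sin\theta_\iota .$$
The sum is locally finite, with boundedly many terms at each point. Since $\nabla\theta_\iota=O_\lambda(\lambda)$ on the support of $\tilde d_\iota$,
$$D(\tilde d_\iota\sin\theta_\iota)=\cos\theta_\iota\ d_\iota\otimes\nabla\theta_\iota+O_\lambda(t^3).$$
This gives the first estimates in (7), as well as
$$S(u)Du'=(I+P)A+O_\lambda(t^3).$$

Moreover, $S(u')-S(u)=O_\lambda(t/\lambda)$ and $t/\lambda\le t^3$. Thus $A[u']=(I+P)A+O_\lambda(t^3)$. For small $t_*$, all matrices between these two are invertible, with inverses $\lesssim1$. The mean value formula for $e(x,\cdot)$ and (12) now give the second estimate in (7).

Finally, all $d_\iota$ vanish where $r\le1/(2\mu)$. On the support of $u'-u$ we therefore have
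$$r\ge\frac1{4\mu}-\frac{C(x)}\lambda>\frac2\lambda,$$
provided $t_*$ is small. In particular $u'$ fixes $\mathcal R$. It commutes with $G$ by construction, and $|u'-x|<\rho$ for small $t_*$, so it is admissible. ∎

### 3.4 Iteration

*Proof of Proposition 3.1.* Choose $\beta$ such that
$$1<\beta<\frac3{2+\gamma},\qquad \alpha<\frac{\beta-1}{2\beta}.$$
This is possible because the last fraction equals $1/6$ at $\beta=3/2$ and $1/9$ at $\beta=9/7$. Put $\kappa=2/(\beta-1)>4$ and $K=2K_0$. Constants may now depend on $\beta$. We use the parameters
$$t_n=t_0^{\beta^n},\qquad \mu_n=\mu_*t_n^{-\kappa},\qquad\text{so that}\quad\mu_{n+1}=\mu_nt_n^{-2}.$$

We make three choices, in this order.

1. Choose a smooth positive invariant $t_0\le t_*$, small enough for the inequalities below. They involve only the data, $K$, $\beta$ and $\varepsilon_1$.

2. Take $u_0$ from Proposition 3.2, with $\tau=t_0^3/2$. Since $e[u_0]$ vanishes on $\mathcal R$, condition C1 gives a locally bounded $C_0$ with
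$$|e[u_0]|\le C_0r,\qquad |De[u_0]|+|D^2u_0|\le C_0.$$

3. Choose a smooth invariant $\mu_*$ with
$$\mu_*\ge\max\{1/\rho,\ 2C_0t_0^{-3},\ 2\kappa|\nabla\log t_0|\},\qquad|\nabla(1/\mu_*)|\le\tfrac12.$$
For this, let $1/\mu_*$ be a combination, with sufficiently small positive coefficients, of a compactly supported invariant partition of unity.

Then $|\nabla\log t_n|$ and $|\nabla\log\mu_n|$ are at most $\beta^n\mu_*\le\mu_n$. Hence (5) holds for every $n$.

We construct admissible maps $u_n$ that satisfy (6) with $(t_n,\mu_n)$ and equal $u_0$ on $\{r<2/\mu_n\}$. The case $n=0$ holds by our choices. Given $u_n$, let $u_{n+1}$ be the map from Proposition 3.3. It equals $u_0$ on $\{r<2/\mu_{n+1}\}$.

The function $1-\eta^2$ is supported in $\{r\le1/\mu_n\}$, so
$$(1-\eta^2)e[u_n]=(1-\eta^2)e[u_0]=O_{\mu_n}(C_0/\mu_n)=O_{\mu_n}(t_n^3).$$
Thus $e[u_{n+1}]=O_{\mu_{n+1}}(t_n^3)$. For small $t_0$ we have, simultaneously for all $n$,
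$$C(x)t_n^3\le t_n^{\beta(2+\gamma)}=t_{n+1}^{2+\gamma},\qquad |D^2u_{n+1}|\le\mu_n+C(x)t_n\mu_{n+1}\le\mu_{n+1}.$$
Also,
$$|u_{n+1}-u_0|+|Du_{n+1}-Du_0|\lesssim\sum_jt_j\lesssim t_0.$$
For small $t_0$ this keeps $|u_{n+1}-x|\le\varepsilon_1/2$ and $|A[u_{n+1}]^{\pm1}|\le K$, which closes the induction.

Consider now a closed ball in $\Omega$, on which $t_0$ has minimum $t_-$ and maximum $t_+$. Interpolating between the cases $j=1,2$ of (7) gives, on this ball,
$$[Du_{n+1}-Du_n]_{C^\alpha}\le C\left(t_+^{1-\alpha}\,t_-^{-\alpha(\kappa\beta-1)}\right)^{\beta^n},$$
with $C$ independent of $n$. Since $\alpha\kappa\beta<1$, the base is less than one if the ball is small. Hence $u_n$ converges in $C^{1,\alpha}_{\rm loc}$. Its limit $u$ commutes with $G$, fixes $\mathcal R$, has invertible differential, and satisfies $e[u]=0$.

It remains to show that $u$ is bijective. The homotopy $H_s(x)=x+s(u(x)-x)$, $0\le s\le1$, preserves each component of $\Omega$. It is proper, because $\rho(H_s(x))\le\frac98\rho(x)$. On each component, $u$ is therefore a proper local diffeomorphism of degree one, that is, a covering with a single sheet. The inverse $\Phi=u^{-1}$ is $C^{1,\alpha}$, and it satisfies (1) by the choice of $\varepsilon_1$. ∎

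## 4 Two study cases

### 4.1 Marginal Moments

Let $f_j(x)=\frac1N\sum_nx_n^j$ for $1\le j\le M$, where $3\le M\le N$. Write $x^j$ for the entrywise power. By the Vandermonde determinant, C1 holds exactly on the set $\Omega_M$ of signals with at least $M$ distinct values.

Condition C2 fails for $4\le M<N$, contrary to the claim in [1, App. B]. Indeed, the bracket of the fields $x^2$ and $x^{M-1}$ is $(M-3)x^M$, which lies outside the span of the gradients on $\Omega_{M+1}$.

Nevertheless, Theorem 2.1(a) gives $M$ permutation-invariant, mutually decoupled features on all of $\Omega_M$, arbitrarily close to the moments. More can be said.

**Proposition 4.1.**

1. *Let $0<\alpha<1/6$. On $\Omega_N$ there are permutation-invariant $C^{1,\alpha}$ features $\hat f_3,\dots,\hat f_M$, arbitrarily uniformly close to the standardized moments, which together with the unmodified mean and variance are mutually decoupled.*
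2. *Let $0<\alpha<1/9$, and let $\mathcal B\ni v$ be an open box of regular values of $f:\mathbb R^N\to\mathbb R^M$. On $f^{-1}(\mathcal B)$ there is a $C^{1,\alpha}$ decoupled system along $\mathcal R$, with $\hat f$ arbitrarily close to $f$, such that $(\hat f,\hat y)$ is a diffeomorphism onto $\mathcal B\times\mathcal R$.*
3. *If $4\le M\le N-2$ and $\alpha>1/2$, no nonempty open piece of a reference manifold in $\Omega_M$ carries a $C^{1,\alpha}$ decoupled system.*

*Proof.* (1) The standardized signals with strictly increasing entries form a proper open subset of an $(N-2)$-sphere. On it, $f_3,\dots,f_M$ satisfy C1. Stereographic projection preserves orthogonality, so Theorem 2.1(a) provides decoupled approximations on this set. Extend them to $\Omega_N$ by standardizing and sorting the signal. Their gradients are the spherical ones, up to a common factor and permutation. They are therefore orthogonal to each other and to the gradients of the mean and variance.

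(2) The map $f$ is proper, because $f_2$ is. By Ehresmann's theorem, a proper submersion onto a box is a trivial bundle. This gives a normalization $y$ such that $(f,y)$ is a diffeomorphism onto $\mathcal B\times\mathcal R$. Apply Theorem 2.1(b).

(3) By the Ricci equation, a parallel normal frame forces all shape operators to commute. In view of Proposition 2.2, it suffices to show that two of them fail to commute on a dense subset of $\mathcal R$.

At a point of $\mathcal R$ with $x_a=x_b$, $a\ne b$, the difference of the corresponding coordinate vectors is tangent to $\mathcal R$. Hence signals with distinct entries are dense in $\mathcal R$. Fix one, and let $X=\operatorname{diag}(x)$.

Orthonormalize $x^0,\dots,x^{N-1}$ to obtain $\pi_0,\dots,\pi_{N-1}$. In this basis $X$ is tridiagonal, with $b_j=\pi_j\cdot X\pi_{j-1}\ne0$. The tangent space is spanned by $\pi_M,\dots,\pi_{N-1}$. Let $\Pi$ be the projection onto it.

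The shape operators of $\nabla f_3$ and $\nabla f_4$ are nonzero multiples of $T=\Pi X\Pi$ and of
$$\Pi X^2\Pi=T^2+b_M^2\,\pi_M\otimes\pi_M.$$
Consequently
$$\pi_{M+1}\cdot[T,\Pi X^2\Pi]\pi_M=b_M^2b_{M+1}\ne0.\qquad∎$$

Part (3) shows that the obstruction met in [1] at the fourth moment belongs to the reference manifold itself. It affects every smooth scheme that keeps this manifold and provides decoupled features with an invariant normalization.

### 4.2 Filter banks and curved metrics

Consider moments of arbitrary orders at the output of circular convolution filters,
$$f_j(x)=\frac1N\sum_n(x*h_j)_n^{p_j}.$$
Apply Theorem 2.1(a) on the open set where C1 holds, with $G$ the group of shifts. The resulting features are shift-invariant, and all their pairs are exactly decoupled on that whole set.

By Proposition 3.1, the Euclidean metric may be replaced by any smooth invariant one. Taking $M=N$ and $f_i=x_i$ in a chart gives the following consequence.

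**Proposition 4.2.** *For every $0<\alpha<1/6$, every smooth Riemannian manifold has an atlas of $C^{1,\alpha}$ charts in which the metric is diagonal.*

This applies in particular to $\mathbb{CP}^m$ and $\mathbb{HP}^m$, $m\ge2$, whose standard metrics have no smooth orthogonal coordinates [4].

## 5 Conclusions and Future Work

We have shown that linear independence of the gradients suffices for exact decoupling, once an arbitrarily small deformation is allowed. If a regular normalization is also to be made invariant, there is no obstruction for $\alpha<1/9$. For $\alpha>1/2$, the existence of a decoupled system along the reference manifold is equivalent to that of a parallel normal frame. We have not determined the critical exponent.

Unlike the hierarchical method of [1], our construction generally modifies every feature away from $\mathcal R$, including the first. It preserves the joint range, so that range is a product only if it was one before. The new gradients also oscillate at very fine scales, and we make no claim about statistical performance. A natural next question is how accurately features can be decoupled under a prescribed bound on their second derivatives.

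## Appendix A: The initial map

### A.1 A corrugation of arbitrary amplitude

The following is a variant of Kuiper's corrugation [7] that keeps the Jacobian positive.

**Proposition A.1.** *Given linearly independent vectors $p,q$ and $a\in\mathbb R$, there is a $2\pi$-periodic curve $w(\theta)=c_1(\theta)p+c_2(\theta)q$ with zero mean such that*
$$c_1+c_2+|w|^2=a^2,\qquad 1+w\cdot(p+q)>0.$$
*It is smooth in $(p,q,a,\theta)$, is $O(N)$-equivariant, and vanishes for $a=0$.*

*Proof.* Let $z_0$ be the vector in the plane of $p,q$ with $z_0\cdot p=z_0\cdot q=1/2$. In terms of $z=z_0+w$, we need a loop with mean $z_0$ satisfying
$$|z|^2=R^2:=|z_0|^2+a^2,\qquad z\cdot(p+q)>0.$$
Use the coordinates obtained by orthonormalizing $(p+q,p)$. Then $z_0=(X,Y)$ with $X>0$. Put
$$H(\varphi)=\frac{R+Y}X(1+b\cos\varphi),\qquad b=\frac{a\sqrt{a^2+2X^2}}{a^2+X^2}.$$
Since $\sqrt{1-b^2}=X^2/(a^2+X^2)$, the function $H$ is positive. The means of $H$ and $1/H$ are $(R+Y)/X$ and $(R-Y)/X$, respectively. Define
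$$z=\frac{R\,(2,\ H-1/H)}{H+1/H},\qquad \theta(\varphi)=\frac X{2R}\int_0^\varphi(H+1/H).$$
Then $|z|=R$, the first coordinate of $z$ is positive, and $\theta(2\pi)=2\pi$. The mean of $z$ with respect to $\theta$ is $(X,Y)$. For $a=0$ the loop is constant, hence equal to $z_0$. ∎

### A.2 Back to Proposition 3.2

*Step 1: removing the defect on $\mathcal R$.* Along $\mathcal R$, let $X_j\in W$ be determined by $\nabla f_i\cdot X_j=\delta_{ij}$ and $X_j\perp E_0$. Take the basis of the $S^2$-normal space of $\mathcal R$ that is dual to the $df_i$. Apply Gram–Schmidt in that metric to obtain $\mathbf n_1,\dots,\mathbf n_M$.

Extend $Z_j=\mathbf n_j-X_j$ smoothly to $\Omega$, and average over $G$ to make it equivariant. Put $Q=\sum_jZ_j\otimes\nabla f_j$.

On $\mathcal R$, for $0\le s\le1$, the matrix $I+sQ$ fixes $T\mathcal R$ and sends $X_j$ to $(1-s)X_j+s\mathbf n_j$. It is invertible, because $(\nabla f_i\cdot\mathbf n_j)$ is triangular with positive diagonal. By continuity, these matrices remain invertible on a neighborhood of $\mathcal R$.

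For $A=S(I+Q)$ on $\mathcal R$, the vectors $AX_j$ are orthonormal and orthogonal to $A\,T\mathcal R$. Hence $(\nabla f_j)^A=AX_j$. These vectors are also orthogonal to $E_0^A$, because $X_j\perp E_0$. Therefore $e(x,A)=0$.

Let $(\pi_b)$ be a locally finite family of smooth, compactly supported invariant functions with $\sum_b\pi_b^2=1$. Given small numbers $c_b>0$, choose cutoffs $\chi_b:[0,\infty)\to[0,1]$ that equal one near zero, vanish for $r\ge c_b$, and satisfy $|r\chi_b'(r)|\le c_b$. Slowly varying functions of $\log r$ have these properties. Set
$$\chi=\sum_b\pi_b^2\chi_b(r),\qquad u^*=x+\chi\sum_j(f_j-v_j)Z_j.$$
Then $Du^*-(I+\chi Q)$ vanishes on $\mathcal R$ and is bounded by $C(x)\,r(\chi+|\nabla\chi|)$. If the $c_b$ are small enough, $u^*$ is admissible and $|u^*-x|<\varepsilon_1/8$. Its defect $e^*$ vanishes on $\mathcal R$. This map does not depend on $\tau$.

*Step 2: reducing the defect elsewhere.* Let $\tau'>0$ be smooth and invariant. For $\nu=(b,k,\pm)$ put
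$$a_\nu=\pi_b\,\vartheta(\mp e_k^*/\tau')\sqrt{|e_k^*|/2},\qquad p_\nu=\nabla f_i,\qquad q_\nu=\pm\nabla h_k.$$
The amplitudes are smooth and invariant, and they vanish near $\mathcal R$. By (4), for small $\tau'$,
$$\Big|e^*+\sum_\nu2a_\nu^2\,p_\nu\odot q_\nu\Big|\le\tau/2.\tag{13}$$
Each $a_\nu$ is bounded independently of $\tau$. It is supported in the fixed compact set $F_\nu=\operatorname{supp}\pi_b\cap\operatorname{supp}L_k$, where $p_\nu$ and $q_\nu$ are independent.

Enumerate the indices and treat them successively, starting from $u^*$. Given the current map $u$, with $A=A[u]$, let $w(x,\theta)$ be the loop of Proposition A.1 for $(p_\nu^A,q_\nu^A,a_\nu)$, extended by zero outside $F_\nu$. For a large constant $\lambda$ set
$$u'=u+\lambda^{-1}S(u)^{-1}\int_0^{\lambda(f_i\pm h_k)}w(x,\theta)\,d\theta.$$
The primitive of $w$ is periodic. Hence, uniformly on $F_\nu$, we have $u'-u=O(1/\lambda)$ and
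$$A[u']=\big(I+w\otimes(p_\nu+q_\nu)^A\big)A+O(1/\lambda).\tag{14}$$
The factor in parentheses has determinant $1+w\cdot(p_\nu+q_\nu)^A>0$. By (3),
$$e[u']-e[u]=2(c_1+c_2+|w|^2)\,p_\nu\odot q_\nu+O(1/\lambda)=2a_\nu^2\,p_\nu\odot q_\nu+O(1/\lambda).$$

Choose the successive frequencies so large that all maps are admissible, the displacements sum to less than $\varepsilon_1/8$, and the errors sum to less than $\tau/2$. The family $(F_\nu)$ is locally finite, so the process yields a smooth admissible map $u_0$. It equals $u^*$ near $\mathcal R$, and (13) gives $|e[u_0]|\le\tau$.

Finally, the main term of (14) is a continuous function of $(x,A,a,\theta)$ with values in the invertible matrices. By compactness, a bound for $A^{\pm1}$ on $F_\nu$ that is independent of $\tau$ gives such a bound for $A[u']^{\pm1}$, once $\lambda$ is large. Each compact set is affected by a fixed finite number of steps. Induction therefore gives a locally bounded majorant of $|A[u_0]^{\pm1}|$ independent of $\tau$, and we take a continuous $K_0\ge1$ above it. ∎

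## Appendix B: Proof of Proposition 2.2

The implication (3)⇒(1) is immediate. For (2)⇒(3), let $\mathbf n_1,\dots,\mathbf n_M$ be the parallel frame. The map
$$(s,p)\mapsto p+\sum_is_i\mathbf n_i(p)$$
parametrizes a tubular neighborhood of $\mathcal R$. Its $s$-derivatives are the $\mathbf n_i$, and its $p$-derivatives lie in $T_p\mathcal R$. Thus $\hat f=v+s$ and $\hat y=p$ form a smooth decoupled system.

For (1)⇒(2), we carry out Dupin's classical computation on mollified functions. A superscript $\ell$ denotes mollification at scale $\ell$. We use the commutator estimate of Constantin, E and Titi [15], in the form of [9, Lemma 2.1]: locally,
$$\|(FH)^\ell-F^\ell H^\ell\|_{C^1}\le C\ell^{2\alpha-1}\|F\|_{C^\alpha}\|H\|_{C^\alpha}.$$

Suppose that $g_1,g_2,g_3\in C^{1,\alpha}$ have mutually orthogonal gradients. For $i\ne j$, the functions $b_{ij}=\nabla g_i^\ell\cdot\nabla g_j^\ell$ then satisfy $\nabla b_{ij}=O(\ell^{2\alpha-1})$. Therefore
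$$2D^2g_1^\ell(\nabla g_2^\ell,\nabla g_3^\ell)=\nabla b_{12}\cdot\nabla g_3^\ell+\nabla b_{13}\cdot\nabla g_2^\ell-\nabla b_{23}\cdot\nabla g_1^\ell=O(\ell^{2\alpha-1}).\tag{15}$$
We also have $\nabla g_i^\ell-\nabla g_i=O(\ell^\alpha)$ and $D^2g_i^\ell=O(\ell^{\alpha-1})$.

Let $c:[0,1]\to\mathcal R$ be a smooth curve, and let $X$ be its velocity at one of its points. There $D\hat y$ is the orthogonal projection onto $T\mathcal R$, so the function $X\cdot\hat y$ has gradient $X$ at that point. Apply (15) to $\hat f_i$, $\hat f_j$ and $X\cdot\hat y$. Uniformly along the curve,
$$D^2\hat f_i^\ell(\nabla\hat f_j,\dot c)=O(\ell^{2\alpha-1}),\qquad i\ne j.\tag{16}$$

Put $\mathbf n_i=\nabla\hat f_i/|\nabla\hat f_i|$ and $\mathbf m_i=\nabla\hat f_i^\ell/|\nabla\hat f_i^\ell|$. Along $c$ we have $\mathbf m_i-\mathbf n_i=O(\ell^\alpha)$ and $\dot{\mathbf m}_i=O(\ell^{\alpha-1})$.

For $j\ne i$, Eq. (16) and $\mathbf m_i\cdot\mathbf n_j=O(\ell^\alpha)$ give $\dot{\mathbf m}_i\cdot\mathbf n_j=O(\ell^{2\alpha-1})$. The same holds for $j=i$, because $\dot{\mathbf m}_i\cdot\mathbf m_i=0$. Since the $\mathbf n_j$ are an orthonormal basis of the normal space, the normal component of $\dot{\mathbf m}_i$ is $O(\ell^{2\alpha-1})$.

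Let $Y$ be any parallel normal field along $c$. As $\dot Y$ is tangent,
$$\frac d{dt}(\mathbf m_i\cdot Y)=O(\ell^{2\alpha-1})+O(\ell^\alpha).$$
Letting $\ell\to0$ shows that $\mathbf n_i\cdot Y$ is constant. So $\mathbf n_i$ is parallel along every smooth curve. It is then smooth, being locally given by parallel transport along the rays of a chart. This proves (2). ∎
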